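# Compilations as Proofs: Conditional Space Lower Bounds under Unlimited Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are two obvious ways to serve maximum-flow queries on a graph: store every answer, or compute each flow on demand. Assuming the non-uniform nondeterministic strong exponential time hypothesis (NUNSETH), we prove that on directed graphs no method is polynomially better than both. For graphs of size $m$ and any $\varepsilon>0$, no compilation of $m^{2-\varepsilon}$ bits lets a random-access machine report exact flow values in time $m^{1-\varepsilon}$, however long the compilation takes to produce. The same holds for undirected graphs with vertex capacities. With $k$ in place of $2$, it holds for flows after $k$ arc failures and for inference of $k$-literal clauses from Horn formulas.

Our method treats a compilation as a proof to be guessed. It also shows that compiling a query and a database separately, each to polynomial length, does not permit polynomial-time evaluation. For first-order queries this assumes that the polynomial hierarchy does not collapse. For conjunctive queries it assumes an average-case form of $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$.

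## 1 Introduction

Suppose that many questions will be asked about one object, and that any amount of work may be spent on the object beforehand. How much must be stored for the questions to be answered quickly? Chen [Che15] motivates his theory of parameter compilation with two cases of this situation: connectivity queries on a graph, and query evaluation on a database. We take up both.

In the first case, let a query ask for the maximum flow between two vertices. If the graph is undirected and its edges carry the capacities, a Gomory–Hu tree [GH61] holds all answers in near-linear space. For a directed graph of size $m$, one can store a table of $O(m^2\log m)$ bits, or spend time $m^{1+o(1)}$ on each query [CKL+22]. Is there anything in between?

In the second case, suppose that queries and databases both recur, so that both can be compiled, each without knowledge of the other. Can evaluation then be done in polynomial time?

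The hardness results of Chen, and of Cadoli, Donini, Liberatore and Schaerf [CDLS02], do not answer either question. They place a hard instance in the part of the input that is not compiled, and use the compilation of the remaining part as *advice*. In our first question the uncompiled part has only $O(\log m)$ bits. In our second question it is empty.

We therefore place the hard instance in the compiled part. Its compilation can no longer serve as advice, so it must be *guessed*, although we have no direct way to verify it. We arrange for the answers to be so redundant that a short wrong guess can be detected.

Our main result (Theorem 10) is that, under NUNSETH, none of the following combinations is achievable for any $\varepsilon>0$.

| Compiled object, of size $m$ | Query | Bits stored | Query time |
|---|---|---|---|
| Digraph with arc capacities | Maximum $s$–$t$ flow | $m^{2-\varepsilon}$ | $m^{1-\varepsilon}$ |
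| Undirected graph with vertex capacities | Minimum $s$–$t$ separator capacity | $m^{2-\varepsilon}$ | $m^{1-\varepsilon}$ |
| Digraph with arc capacities and fixed $s,t$ | Maximum flow after $k$ arcs fail | $m^{k-\varepsilon}$ | $m^{1-\varepsilon}$ |
| Horn 3CNF formula | Entailment of a $k$-literal clause | $m^{k-\varepsilon}$ | $m^{1-\varepsilon}$ |
| Digraph | Number of arc-disjoint $s$–$t$ paths | $m^{2-2\tau-\varepsilon}$ | $m^{\tau}$ |

In the first four rows both exponents are optimal. Any polynomial saving over answering from scratch requires essentially the whole table of answers. The compilation need not be computable, and the query algorithm may be randomized and may read the original object. A uniform hypothesis implied by NUNSETH suffices (Hypothesis 1).

Our second result (Theorem 16) is that separate compilation does not make query evaluation tractable. For first-order queries we assume that the polynomial hierarchy (PH) does not collapse. For conjunctive queries we assume that some $\mathsf{coNP}$ language is mildly hard on average for nondeterministic circuits.

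The bounds in the table concern running time, not cell probes. They use exact flow values, and we obtain nothing for approximate flows or for plain reachability. For conjunctive queries we do not know whether a worst-case assumption suffices.

**Related work.** Krauthgamer and Trabelsi [KT18] showed that all-pairs maximum flow in sparse digraphs needs nearly cubic *time* under SETH. Abboud, Krauthgamer and Trabelsi [AKT20] did the same for undirected graphs with vertex capacities. We borrow their layout, in which many small gadgets share a few hub vertices. Their time bounds do not constrain space when preprocessing is unlimited.

Counting arguments, such as those for failure oracles in [CKS26], give space bounds no larger than the description of the graph. Larger polynomial bounds have usually been derived from conjectures that are themselves about space, notably for set disjointness [PR10, GKLP17]. Gajulapalli, Golovnev, King and Saraogi [GGKS26] derive polynomial space bounds from non-uniform SETH, with unlimited preprocessing. They treat online orthogonal vectors and related problems, whose queries are long enough to carry part of a hard instance. We know of no earlier derivation of a near-quadratic space bound for sparse graphs from a hypothesis of SETH type.

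Encoding a model count by a low-degree polynomial follows Williams [Wil16] and Björklund and Kaski [BK16]. The union bound over short proofs is the one used to move Arthur's coins ahead of Merlin's message [BM88]. Chukhin, Kulikov, Mihajlin and Smirnova [CKMS24] also obtain non-uniform lower bounds from nondeterministic hypotheses, by guessing objects such as low-rank decompositions. Branching programs were used in fine-grained reductions in [AHVW16].

The lemma behind our second result is a derandomized relative of Drucker's nondeterministic direct product theorem [Dru13]. It combines the designs of Nisan and Wigderson [NW94] with pairwise independence, in the manner of [IW97]. Nondeterministic reductions were used to prove incompressibility in [AASY15].

## 2 Preliminaries

Algorithms run on random-access machines with logarithmic word length. Logarithms are to base $2$. A *formula* is a Boolean formula over binary $\wedge,\vee$ with literals at its leaves. Its *size* is its number of leaves, and $\#\varphi$ denotes the number of models of $\varphi$.

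A *coins-first protocol* for a language has three steps. The verifier tosses public coins, the prover sends a proof, and the verifier makes a deterministic check. For members of the language, an accepted proof must exist with probability at least $2/3$. For non-members, it must exist with probability at most $1/3$. The running time includes tossing the coins and reading the proof.

**Hypothesis 1.** *For every $\delta>0$ there is an $e$ such that the language*
$$\{(\varphi,K) : \varphi \text{ has } n \text{ variables and size at most } n^e,\ \#\varphi=K\}$$
*has no coins-first protocol running in time $O(2^{(1-\delta)n})$.*

The order of the steps matters. Williams's protocol [Wil16], which takes time about $2^{n/2}$, tosses its coins after the proof is sent.

NUNSETH [CGI+16] states that for every $\delta>0$ there is a $k$ such that the unsatisfiable $k$-CNF formulas on $n$ variables are not recognized by nondeterministic circuits of size $O(2^{(1-\delta)n})$.

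**Proposition 2.** *NUNSETH implies Hypothesis 1.*

*Proof.* Suppose that Hypothesis 1 fails for some $\delta$, and fix $k$. Without repeated clauses there are $2^{O(n^k)}$ formulas in $k$-CNF, each of size $O(n^k)$. Run $O(n^k)$ independent copies of the protocol with $K=0$, and accept if a majority of the copies accept. By the Chernoff bound and a union bound, one choice of coins is correct for all these formulas. Fix that choice.

Nondeterministic random-access time $T$ can be simulated by nondeterministic circuits of size $T(\log T)^{O(1)}$ [GS89, PF79]. We thus obtain circuits of size $O(2^{(1-\delta/2)n})$ for every $k$. ∎

## 3 Framework

### 3.1 Problem classes

A *query problem* $Q$ assigns an answer $Q(x,y)$ to a *parameter* $x$ and a *query* $y$. We write $m$ for the size of the parameter. For a graph this is the number of vertices plus the number of edges. For a CNF formula it is the number of clauses.

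The next definition refines Chen's class poly-comp-PTIME by recording the exponents.

**Definition 3.** Let $\sigma,\tau\ge0$. A query problem $Q$ is in $(\sigma,\tau)$-comp if there are

- a function $c$, not necessarily computable, that maps each parameter $x$ to a string of $O(m^\sigma)$ bits, and
- a randomized algorithm that, given $y$ and random access to $x$ and $c(x)$, runs in time $O(m^\tau)$ and outputs $Q(x,y)$ with probability at least $2/3$.

We study the following problems. Capacities are integers between $1$ and $m^2$, and $k\ge1$ is a constant.

- $\mathrm{FLOW}$: the parameter is a digraph with arc capacities. A query $(s,t)$ asks for the value of a maximum $s$–$t$ flow.
- $\mathrm{SEP}$: the parameter is an undirected graph with vertex capacities. A query gives non-adjacent vertices $s,t$ and asks for the least capacity of a set of other vertices separating them.
- $\mathrm{FAIL}_k$: the parameter is a digraph with arc capacities and two vertices $s,t$. A query names at most $k$ arcs and asks for the maximum $s$–$t$ flow value without them.
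- $\mathrm{HORN}_k$: the parameter is a Horn 3CNF formula. A query asks whether it entails a given clause with at most $k$ literals.
- $\mathrm{CONN}$: the restriction of $\mathrm{FLOW}$ to simple digraphs with unit capacities.

**Remark 4.** Tables of $O(m^2\log m)$ bits answer $\mathrm{FLOW}$, $\mathrm{SEP}$ and $\mathrm{CONN}$. Tables of $O(m^k\log m)$ bits answer $\mathrm{FAIL}_k$ and $\mathrm{HORN}_k$. Without any compilation, all five problems are solvable in time $m^{1+o(1)}$ [CKL+22, DG84].

### 3.2 Reduction

All reductions to these problems start from one kind of object.

Let $p$ be a prime. Consider inputs $u=(u_1,\dots,u_k)$ made of $k$ *blocks* $u_j\in\mathbb F_p^r$. We call the $kr$ coordinates of $u$ its *digits*. A *condition* states that a given digit has a given value.

A *branching program* is a directed acyclic multigraph with a start node. Each non-output node examines one digit and has $p$ outgoing arcs, labelled by the $p$ conditions on that digit. Each output node has no outgoing arcs and is labelled by a number in $\{0,\dots,p-1\}$. The program's value on $u$ is the label reached by following the true conditions.

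**Definition 5.** A *sum program of order $k$* is a list $\Pi_1,\dots,\Pi_B$ of branching programs on such inputs. It computes
$$P(u)=\sum_{w=1}^{B}\Pi_w(u)\bmod p.$$
We write $A=p^r$ for the number of values of a block. We write $Z$ for the maximum of $krp$, $\log B$, and the number of nodes and arcs in any $\Pi_w$.

In our applications $Z$ is subpolynomial in $A$ and $B$. So $P$ has $A^k$ values, each of which takes about $B$ steps to compute.

**Definition 6.** A query problem $Q$ *embeds order $k$ at size $F(A,B)$* if there is a deterministic algorithm that does the following for every sum program of order $k$.

- It builds a parameter $x$ in time $F(A,B)\,Z^{O(1)}$.
- Afterwards, given any $u$, it produces a list of queries $y$ and computes $P(u)$ from the answers $Q(x,y)$, in time $Z^{O(1)}$.

## 4 Compilations and proofs

In this section we show that an embedding yields a lower bound.

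**Theorem 7.** *Assume Hypothesis 1, and let $Q$ be a query problem.*

1. *If $Q$ embeds order $k$ at size $A+B$, then $Q\notin(k-\varepsilon,\,1-\varepsilon)$-comp for all $0<\varepsilon\le1$.*
2. *If $Q$ embeds order $2$ at size $AB$, then $Q\notin(2-2\tau-\varepsilon,\,\tau)$-comp for all $0\le\tau<1$ and $0<\varepsilon\le2-2\tau$.*

The proof needs a sum program whose values form a codeword, with hardly more values than the Boolean table that they encode.

**Lemma 8.** *Fix $k$, $e$ and rationals $\alpha,\beta>0$ with $k\alpha+\beta=1$. Let $\varphi$ have $n$ variables and size $s\le n^e$, where $n$ is sufficiently large. Put*
$$h=\lceil\log^2n\rceil,\qquad r=\lfloor\alpha n/h\rfloor,\qquad H=\{0,\dots,2^h-1\},$$
*and let $d$ be the least power of two with $d\ge2^hs$. For each prime $p\in(2d,4d]$, one can build in time $2^{\beta n+o(n)}$ a sum program of order $k$ such that:*

1. *$A\le2^{\alpha n+o(n)}$, $B\le2^{\beta n+o(n)}$ and $Z\le2^{o(n)}$;*
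2. *$P$ is a polynomial of total degree at most $d$;*
3. *$\#\varphi\equiv\sum_{u\in H^{kr}}P(u)\pmod p$.*

*Proof.* Divide the first $krh$ variables into $kr$ groups of $h$, one group for each digit. Let $w$ range over the assignments to the remaining variables. Thus $B=2^{n-krh}\le2^{\beta n+kh}$.

For $1\le i\le h$, let $b_i\in\mathbb F_p[X]$ be the polynomial of degree less than $2^h$ that maps each element of $H$ to its $i$th bit. In $\varphi$, replace the $i$th variable of each group by $b_i$ applied to that group's digit, and replace the remaining variables by their values under $w$. Read $\neg f$ as $1-f$, read $f\wedge g$ as $fg$, and read $f\vee g$ as $f+g-fg$.

The result is a polynomial $\varphi_w(u)$ of degree at most $2^hs\le d$. On $H^{kr}$ it gives the truth value of $\varphi$. Hence $P=\sum_w\varphi_w$ satisfies (2) and (3).

Evaluate $\varphi_w$ recursively, always treating the larger subformula first. This visits the leaves in a fixed order and holds at most $\log s+1$ field elements at a time. Take as nodes the pairs consisting of a position in that order and a list of held elements. This gives a branching program $\Pi_w$ for $\varphi_w$, whose size and construction time are $s\,p^{O(\log 2s)}=2^{O(\log^3n)}$.

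Finally, $p\le8s\,2^h$, so $A\le2^{rh}(8s)^r\le2^{\alpha n+O(n/\log n)}$. ∎

*Proof of Theorem 7.* Suppose that $Q\in(\sigma,\tau)$-comp for one of the stated pairs. The classes grow with $\sigma$ and $\tau$, so we may take $\varepsilon$ and $\tau$ to be rational.

In case (1), put $\alpha=\beta=\mu=1/(k+1)$. In case (2), put $k=2$ and
$$\tau'=\tau+\varepsilon/4<1,\qquad \mu=\frac1{2-\tau'},\qquad \alpha=(1-\tau')\mu,\qquad \beta=\tau'\mu.$$
In both cases $k\alpha+\beta=1$, and the embedding turns a sum program from Lemma 8 into a parameter in time $2^{\mu n+o(n)}$. Moreover,
$$\mu<1,\qquad \mu\sigma<k\alpha,\qquad \mu\tau<\beta.\tag{$*$}$$

Fix $e$. We give a coins-first protocol for the claim $\#\varphi=K$. We may assume that $0\le K\le2^n$ and that $n$ is large. The interval $(2d,4d]$ then contains more than $n$ primes. The protocol does the following for each of the first $n+1$ of them, in parallel.

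The verifier builds the sum program and its parameter $x$. Let $S\le2^{\mu\sigma n+o(n)}$ be the bound on $|c(x)|$ given by Definition 3. By taking the majority of $O(n)$ runs, reduce the error of the query algorithm to $2^{-3n}$.

*Coins.* The verifier chooses one coin string $\xi$ for the query algorithm. Independently, it chooses $S+n+1$ uniform *test points* from $\{0,\dots,2d-1\}^{kr}$.

*Proof.* The prover sends a string $c$ of at most $S$ bits.

*Check.* For every $u\in\mathbb F_p^{kr}$, the verifier runs the embedding's procedure for $P(u)$. It answers the queries by the query algorithm, with coins $\xi$ and with $c$ in place of $c(x)$. It rejects if a time bound is exceeded or a result is malformed. Otherwise it obtains a function $P_c:\mathbb F_p^{kr}\to\mathbb F_p$, and checks that

- (a) $P_c$ is a polynomial of total degree at most $d$;
- (b) $P_c$ agrees with $P$ at every test point, where $P$ is evaluated by running all $B$ branching programs;
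- (c) $\sum_{u\in H^{kr}}P_c(u)\equiv K\pmod p$.

For completeness, let the prover send $c(x)$. At most $2^{n+o(n)}$ queries are made over all primes, so with probability $1-o(1)$ all are answered correctly. Then $P_c=P$, and every check passes if $K=\#\varphi$.

For soundness, suppose that $K\ne\#\varphi$. The product of the primes exceeds $2^n$, so $K\not\equiv\#\varphi$ modulo one of them. Consider that prime, and fix $\xi$. The functions $P_c$ are now determined, and they do not depend on the test points. Any $P_c$ passing (a) and (c) is a polynomial of degree at most $d$ different from $P$. By the Schwartz–Zippel lemma, it agrees with $P$ at a test point with probability at most $1/2$. There are fewer than $2^{S+1}$ strings $c$. So the probability that some proof is accepted is at most $2^{S+1}2^{-(S+n+1)}=2^{-n}$.

It remains to bound the time. Building $x$ takes time $2^{\mu n+o(n)}$, and computing $P_c$ takes time $2^{(k\alpha+\mu\tau)n+o(n)}$. Check (b) takes time $2^{(\mu\sigma+\beta)n+o(n)}$. For check (a), interpolate along each of the $kr$ coordinates in turn. This finds the unique polynomial for $P_c$ with individual degrees below $p$, in time $A^k2^{o(n)}$, and its total degree can then be read off. Check (c) costs no more.

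By $(*)$, the total time is $O(2^{(1-\delta)n})$ for some $\delta>0$ independent of $e$. This contradicts Hypothesis 1. ∎

**Remark 9.** Without a compilation, the prover could send the whole table of $P$. The union bound would then call for about $A^k$ test points, at a total cost of about $A^kB\approx2^n$. The compilation shortens the proof and so reduces the number of tests. Its fast query algorithm keeps the proof cheap to unpack.

## 5 Hardness for graph queries and Horn inference

We now state the main result.

**Theorem 10.** *Assume NUNSETH, or only Hypothesis 1. Let $k\ge1$ and $0<\varepsilon\le1$.*

1. *$\mathrm{FLOW}$ and $\mathrm{SEP}$ are not in $(2-\varepsilon,\,1-\varepsilon)$-comp. For $\mathrm{FLOW}$ this holds even on acyclic digraphs with six layers.*
2. *$\mathrm{FAIL}_k$ and $\mathrm{HORN}_k$ are not in $(k-\varepsilon,\,1-\varepsilon)$-comp.*
3. *$\mathrm{CONN}$ is not in $(\sigma,\tau)$-comp whenever $\sigma+2\tau<2$.*

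By Proposition 2 and Theorem 7, it suffices to give the embeddings. We do so in Propositions 12 and 13.

The graph problems share one gadget. A *guard* is a condition, the negation of a condition, or the trivial guard "true". Given a graph with a guard on each vertex, call a vertex *active* under $u$ if its guard holds.

**Lemma 11.** *Let a sum program be given, with each block designated left or right. In time $BZ^{O(1)}$ one can build a number $K_0$ and a bipartite graph $G$ with a guard on each vertex, such that:*

1. *nontrivial guards on the left side of $G$ concern left blocks, and those on the right side concern right blocks;*
2. *no edge joins two vertices with nontrivial guards;*
3. *for every $u$, a maximum matching on the active vertices has size $\nu(u)=K_0+\sum_w\Pi_w(u)$.*

*Proof.* We use the standard reduction from reachability to matching (see [CSV84]). For each $w$ and each $\lambda\in\{1,\dots,p-1\}$, take a copy of $\Pi_w$. Subdivide each arc by a *switch node*, which inherits the arc's condition. Add a source with an arc to the start node. Add a target with arcs from the outputs labelled at least $\lambda$. Call all nodes other than the source and target *inner*.

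After the switches with false conditions are deleted, the source reaches the target exactly when $\Pi_w(u)\ge\lambda$.

Give each inner node $v$ a left vertex $v_L$, a right vertex $v_R$ and an edge $v_Lv_R$. Give the source only a left vertex, and the target only a right vertex. For each arc $(v,v')$, add the edge $v_Lv'_R$.

Let $v$ be a switch with condition $\theta$. If $\theta$ concerns a left block, guard $v_L$ by $\theta$, and add a left vertex with guard $\neg\theta$ whose only neighbour is $v_R$. If $\theta$ concerns a right block, do the same with the sides exchanged. All other guards are trivial. Let $G$ be the disjoint union of these graphs. Property (1) is immediate, and (2) holds because no two switches are adjacent.

Fix $u$ and one copy. For a switch $v$ with a false condition, one of $v_L,v_R$ is inactive, and the other has an active neighbour of degree one. Some maximum matching uses all these pendant edges. Each such switch therefore contributes one edge and is otherwise deleted.

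The edges $v_Lv_R$ of the remaining inner nodes form a matching that misses only the source and the target. Its augmenting paths correspond to the directed paths from source to target. So the copy contributes its number of inner nodes, plus one if $\Pi_w(u)\ge\lambda$. Summing over $w$ and $\lambda$ gives (3), where $K_0$ is the total number of inner nodes. ∎

**Proposition 12.** *$\mathrm{FLOW}$ on six-layer acyclic digraphs and $\mathrm{SEP}$ embed order $2$ at size $A+B$. $\mathrm{FAIL}_k$ embeds order $k$ at size $A+B$. $\mathrm{CONN}$ embeds order $2$ at size $AB$.*

*Proof.* In each case one query will determine $\nu(u)$, and hence $P(u)$. Take $G$ from Lemma 11, and let $M$ be its number of vertices, so that $\nu(u)<M$.

For each side, add one *hub* for every guard permitted on that side. There are $O(Z)$ hubs. Add an arc from each left hub to each left vertex with its guard. Direct the edges of $G$ from left to right. Add an arc from each right vertex to the right hub of its guard. All these arcs have capacity $1$.

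*FLOW.* Make the first block left and the second right. For each $a\in\mathbb F_p^r$, add *terminals* $s_a$ and $t_a$. Add arcs of capacity $M$ from $s_a$ to the left hubs whose guards hold when $u_1=a$. Add arcs of capacity $M$ to $t_a$ from the right hubs whose guards hold when $u_2=a$.

The network has six layers and size $(A+B)Z^{O(1)}$. A path from $s_{u_1}$ to $t_{u_2}$ meets $G$ only in active vertices. On those vertices we have the usual network for bipartite matching, so the flow value is $\nu(u)$.

*CONN.* In the preceding network, replace each arc of capacity $M$ by $M$ internally disjoint paths of length two. Flow values between terminals are unchanged, and the size becomes $AB\,Z^{O(1)}$.

*SEP.* Forget the directions and arc capacities in the network for $\mathrm{FLOW}$. Give capacity $1$ to the terminals, $2A$ to the vertices of $G$, and $2AM\le m^2$ to the hubs. We claim that the least capacity of a separator of $s_{u_1}$ and $t_{u_2}$ lies between $2A\nu(u)$ and $2A\nu(u)+2A-2$. It then determines $\nu(u)$.

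For the lower bound, a separator contains either a hub or an endpoint of every edge of a maximum matching on the active vertices.

For the upper bound, let $X$ and $Y$ be the active left and right vertices. By König's theorem, some set $C$ of $\nu(u)$ vertices of $G$ covers the edges between them. Delete the other $2A-2$ terminals. If $X\cup Y$ is also removed, then by Lemma 11(2) each remaining component has one of four forms:

- $s_{u_1}$ with its hubs, whose outside neighbours lie in $X$;
- $t_{u_2}$ with its hubs, whose outside neighbours lie in $Y$;
- a left hub with a false guard, together with its vertices of $G$, whose outside neighbours lie in $Y$;
- a right hub with a false guard, together with its vertices of $G$, whose outside neighbours lie in $X$.

No component is adjacent to both $X$ and $Y$. So every path from $s_{u_1}$ to $t_{u_2}$ that avoids the other terminals uses an edge between $X$ and $Y$. Hence $C$ and the other terminals form a separator.

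*FAIL.* Make all $k$ blocks left. Let $s$ and $t$ be the left and right hubs of the trivial guard. For each block $j$ and each $a\in\mathbb F_p^r$, add a vertex $s_{j,a}$. Give it arcs of capacity $M$ from $s$, to $t$, and to the hubs of the nontrivial guards on block $j$ that hold when $u_j=a$.

Given $u$, fail the $k$ arcs from $s_{j,u_j}$ to $t$. If the other $k(A-1)$ vertices $s_{j,a}$ are deleted, the flow value is $\nu(u)$. Restoring each of them adds at most $M$, its incoming capacity. It also adds at least $M$, along the path $s,s_{j,a},t$. So the answer is $\nu(u)+k(A-1)M$. ∎

**Proposition 13.** *$\mathrm{HORN}_k$ embeds order $k$ at size $A+B$.*

*Proof.* Introduce a variable for each condition $\theta$. For each node $v$ of $\Pi_w$ and each $\lambda\in\mathbb F_p$, introduce a variable $X_{w,v,\lambda}$. It will mean that $v$ is reached while the earlier programs sum to $\lambda$. Also introduce variables $X_{B+1,\mathrm{start},\lambda}$, $Y_\lambda$ and $E_{j,a,\lambda}$, for blocks $j$ and values $a\in\mathbb F_p^r$. The clauses are:

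- the unit clause $X_{1,\mathrm{start},0}$;
- $X_{w,v,\lambda}\wedge\theta\to X_{w,v',\lambda}$, for each arc $(v,v')$ of $\Pi_w$ with condition $\theta$;
- $X_{w,v,\lambda}\to X_{w+1,\mathrm{start},\lambda+\lambda'}$, for each output $v$ of $\Pi_w$ with label $\lambda'$;
- $E_{j,a,\lambda}\to\theta$, for each condition $\theta$ on block $j$ that holds when $u_j=a$;
- $E_{j,a,\lambda}\to Y_\lambda$ and $\neg Y_\lambda\vee\neg X_{B+1,\mathrm{start},\lambda}$.

There are $(A+B)Z^{O(1)}$ clauses. Run forward chaining from $E_{1,u_1,\lambda},\dots,E_{k,u_k,\lambda}$. It derives exactly the conditions true under $u$. Among the variables occurring in negative clauses, it derives exactly $Y_\lambda$ and $X_{B+1,\mathrm{start},P(u)}$.

Thus the formula entails $\bigvee_j\neg E_{j,u_j,\lambda}$ exactly when $P(u)=\lambda$. Trying all $\lambda$ takes $p$ queries. ∎

## 6 Separate compilation

We turn to the second question of the introduction.

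**Definition 14.** A language $Q$ of pairs is *separately compilable* if there are polynomial-length functions $c_1,c_2$, not necessarily computable, and a language $D\in\mathsf{PTIME}$ such that
$$(x,y)\in Q\iff(c_1(x),c_2(y))\in D.$$

Compiling both sides can help. Equivalence of propositional formulas is separately compilable: map each formula to the first equivalent formula in order of length. Compiling only one side does not suffice unless $\mathsf{PTIME}=\mathsf{NP}$, since that side may be a fixed contradiction.

*First-order evaluation* is the language of pairs $(\phi,\mathbf B)$ where $\phi$ is a first-order sentence true in the finite relational structure $\mathbf B$. The signature is part of the input. *Conjunctive query evaluation* is its restriction to existentially quantified conjunctions of atoms.

Call a language *nondeterministically approximable* if, for every polynomial $q$, some polynomial-size family of nondeterministic circuits agrees with it on all but a $1/q(n)$ fraction of the strings of each length $n$.

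**Hypothesis 15.** *Some language in $\mathsf{coNP}$ is not nondeterministically approximable.*

This is an average-case form of the assumption $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$ used for kernelization lower bounds.

**Theorem 16.** *The following hold even for structures with two elements.*

1. *Under Hypothesis 15, conjunctive query evaluation is not separately compilable.*
2. *Unless the PH collapses, first-order evaluation is not separately compilable.*

The proof derives many instances from one short seed. Given $n\ge2$, fix a prime $\rho$ with $n\le\rho\le2n$, and identify $\{0,1\}^n$ with $\mathbb F_{2^n}$ through a basis. A *seed* is a triple $\eta=(y,u,v)$, where $y\in\{0,1\}^{[n]\times\mathbb F_\rho}$ and $u,v\in\mathbb F_{2^n}$.

For an *index* $i=(i_0,\dots,i_{n-1})\in\{0,1\}^n$, let $f_i(X)=\sum_j i_jX^j\in\mathbb F_\rho[X]$, and define
$$y^{(i)}=\big(y_{t,f_i(t)}\big)_{t\in[n]},\qquad z_i(\eta)=y^{(i)}+u\cdot i+v.$$
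For a language $L$, let $L^\dagger$ be the language of pairs $(i,\eta)$ with $z_i(\eta)\in L$.

**Lemma 17.** *For every language $L$, if $L^\dagger$ is separately compilable, then the complement of $L$ is nondeterministically approximable.*

We prove the lemma in Appendix A.

*Proof of Theorem 16.* For a seed $\eta$, let $\mathbf B_\eta$ have universe $\{0,1\}$. Its relations are the graph of NAND, the set $\{1\}$, and one unary relation $U_j=\{\eta_j\}$ for each bit $\eta_j$ of the seed.

(1) Let $L\in\mathsf{NP}$. For each index $i$, a nondeterministic NAND circuit of polynomial size tests whether $z_i(\eta)\in L$. Form a conjunctive query $\phi_i$ with a variable for each input and gate of this circuit. Its atoms express the gates, require the output to be $1$, and apply $U_j$ to the $j$th seed input. Then
$$\mathbf B_\eta\models\phi_i\iff(i,\eta)\in L^\dagger.$$
The sentence depends only on $i$, and the structure only on $\eta$. A separate compilation of conjunctive query evaluation therefore gives one of $L^\dagger$. By Lemma 17, applied to every $L\in\mathsf{NP}$, Hypothesis 15 fails.

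(2) Suppose that first-order evaluation is separately compilable. For $L\in\mathsf{PSPACE}$, the test $z_i(\eta)\in L$ is expressed by a quantified Boolean formula of polynomial size whose free variables are the bits of $\eta$. The same translation gives a first-order sentence $\phi_i$. By Lemma 17 and closure under complement, every language in $\mathsf{PSPACE}$ is nondeterministically approximable.

We now apply the usual self-correction [Lip91]. Let $g$ be the multilinear extension over $\mathbb F_{2^n}$ of the characteristic function of a $\mathsf{PSPACE}$-complete language on $\{0,1\}^n$. The function $(a,b)\mapsto\langle b,g(a)\rangle\bmod2$, on $n^2+n$ bits, is computable in polynomial space.

Any value $g(a)$ can be interpolated from $n+1$ other points on a random line through $a$. The $j$th bit of each of those values is the sum of its inner products with a random $b$ and with $b+e_j$, where $e_j$ is the $j$th unit vector. This takes $2n(n+1)$ queries, each uniformly distributed. An approximation with error at most $1/(6n(n+1))$ therefore yields $g(a)$ with probability at least $2/3$.

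Amplifying and fixing the coins gives $\mathsf{PSPACE}\subseteq\mathsf{P}^{\mathsf{NP}}/\mathrm{poly}$. In particular $\Pi^p_2\subseteq\Sigma^p_2/\mathrm{poly}$, which implies that the PH collapses [Yap83]. ∎

## Appendix A: Proof of Lemma 17

*Proof.* Let $c_1,c_2,D$ be a separate compilation of $L^\dagger$. We identify languages with their characteristic functions. Fix a polynomial $q$ and a large $n$; small lengths are handled by tables.

Call a string a *candidate* if its length is within the polynomial bound on $|c_2(\eta)|$. There are at most $2^\ell$ candidates, where $\ell\ge1$ is polynomial in $n$. Let $T=2^g$ be the least power of two with $T\ge2^{12}\ell^2q(n)$. Let $I$ be the set of the $T$ indices that vanish outside their first $g$ bits.

For a uniform seed, the strings $z_i$ with $i\in I$ are uniform and pairwise independent, because of the term $u\cdot i+v$.

*Step 1: choosing an index.* For $J\subseteq I$, let $N_J(\eta)$ be the number of candidates $c$ such that
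$$D(c_1(j),c)=L(z_j(\eta))\quad\text{for all }j\in J.$$
The candidate $c_2(\eta)$ is always counted, so $a_J=\log N_J$ takes values in $[0,\ell]$.

Start with $J=\emptyset$, and add indices as long as some addition lowers $\mathbb E[a_J]$ by more than $2\ell/T$. The process stops with $|J|<T/2$. Put $\mu=\mathbb E[a_J]$.

By pairwise independence, the spaces of mean-zero functions of the individual $z_i$ are mutually orthogonal. The projection of $a_J-\mu$ onto the $i$th space is $\mathbb E[a_J\mid z_i]-\mu$. By Bessel's inequality, the squared norms of these projections sum to at most $\ell^2$. Hence there is an $i\in I\setminus J$ with
$$\mathbb E\big[(\mathbb E[a_J\mid z_i]-\mu)^2\big]\le2\ell^2/T.$$
Fix this $i$, and put $\Delta=a_J-a_{J\cup\{i\}}\ge0$. By the choice of $J$, we have $\mathbb E[\Delta]\le2\ell/T$.

Call $z\in\{0,1\}^n$ *good* if
$$\big|\mathbb E[a_J\mid z_i=z]-\mu\big|\le1\qquad\text{and}\qquad\mathbb E[\Delta\mid z_i=z]\le2^{-10}.$$
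By Markov's inequality, the fraction of strings that are not good is at most $(2\ell^2+2^{11}\ell)/T\le1/q(n)$. We will build a circuit that is correct on all good strings.

*Step 2: a count that separates the two answers.* Let $M(\eta)$ be the number of candidates counted by $N_J(\eta)$ that also satisfy $D(c_1(i),c)=0$. Put $\Psi=\log(2^{10}M+1)$, and let $z$ be good.

If $z\notin L$, then $M=N_{J\cup\{i\}}$ whenever $z_i=z$. So $\Psi\ge10+a_J-\Delta$, and
$$\mathbb E[\Psi\mid z_i=z]\ge\mu+8.$$

If $z\in L$, then $M=N_J(1-2^{-\Delta})\le N_J\Delta$ whenever $z_i=z$. Since $N_J\ge1$, we get $\Psi\le a_J+\log(1+2^{10}\Delta)$. By Jensen's inequality,
$$\mathbb E[\Psi\mid z_i=z]\le\mu+2.$$

*Step 3: fixing the rest of the seed.* Let $\omega$ consist of $u$, $v$ and the bits of $y$ outside $y^{(i)}$. The map $\eta\mapsto(z_i(\eta),\omega)$ is a bijection. Write $\eta(z,\omega)$ for its inverse.

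For $j\in J$, the polynomials $f_i$ and $f_j$ are distinct and have degree less than $g$. So $y^{(i)}$ and $y^{(j)}$ share fewer than $g$ positions. For fixed $\omega$, the bit $L(z_j(\eta(z,\omega)))$ therefore depends on fewer than $g$ bits of $z$. It can be read from a table with at most $T$ entries.

We have $0\le\Psi\le\ell+11$. Put $R=n(\ell+11)^2$. By Hoeffding's inequality and a union bound over $z$, there are $\omega_1,\dots,\omega_R$ such that, for every $z$, the average of $\Psi(\eta(z,\omega_t))$ over $t$ is within $1$ of $\mathbb E[\Psi\mid z_i=z]$.

Let $C_t(z)$ be the set of candidates counted by $M(\eta(z,\omega_t))$, and let
$$W_z=\prod_{t=1}^{R}\Big(\{\bot\}\cup\big(\{0,1\}^{10}\times C_t(z)\big)\Big).$$
Encode its elements uniquely by strings of one fixed polynomial length. Given $z$, membership in $W_z$ is decided by a polynomial-size circuit containing the tables above and the strings $c_1(j)$ for $j\in J\cup\{i\}$. For good $z$, Step 2 gives
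$$z\notin L\implies|W_z|\ge2^{R(\mu+7)},\qquad z\in L\implies|W_z|\le2^{R(\mu+3)}.$$

*Step 4: certifying that the set is large.* As in [GS86], choose a pairwise independent hash function with $\lceil R(\mu+5)\rceil$ output bits. The nondeterministic circuit accepts $z$ if some element of $W_z$ hashes to zero.

For a good $z\in L$, this happens with probability at most $2^{-2R}$, by a union bound. For a good $z\notin L$, it fails to happen with probability at most $2^{1-2R}$, by Chebyshev's inequality. Since $2^n\,2^{1-2R}<1$, one hash function works for all good $z$. With that function fixed, the circuit has polynomial size and agrees with the complement of $L$ on every good string. ∎
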